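# Best achievable tracking accuracy of multi-agent systems with heterogeneous time-varying input and communication delays in digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, how accurately linear followers with unknown time-varying input delays can track a linear leader. The followers are minimal, measure their own states and satisfy the regulator equations. The digraph has a spanning tree rooted at the leader, and the communication delays are bounded and known on reception. The input delay bound $\bar\tau$ is assumed short compared with the leader's periods and the time scales of the follower's non-decaying modes. The least worst-case root-mean-square error over *all* causal protocols, without disturbances, is then bounded from above and from below by one water-filling expression, evaluated at $30\bar\tau$ and at $c\bar\tau$. The constant $c>0$ depends only on the number of inputs and on the positive bound on the delay rate. The lower bound also carries a roll-off factor, which is at most 4 for single-input followers of any order with nonincreasing gain. The upper bound is met by a fully distributed controller obtained from one linear matrix inequality (LMI) per follower, and the leader may be unstable. In this range of delays, exact tracking is possible if and only if a constant feedforward input suffices. Otherwise the least error is infinite, or it has exact order $\bar\tau^{\rho+1}$ as $\bar\tau\to0$, for an explicit integer $\rho$.

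## 1. Introduction

In consensus tracking of multi-agent systems (MASs), followers have to reproduce the motion of a leader that only some of them can observe. When the loops are closed over a network, this task is hampered by *communication delays* (CDs) between agents and by *input delays* (IDs) between each controller and its actuator.

Uncompensated CDs, however small, can destroy agreement on a periodic trajectory (Barkai & Morărescu, 2026). Known CDs can be compensated by propagating the received estimate with the leader's model (Lu & Liu, 2017; Jiang, Liu, & Charalambous, 2021). The observer of Jiang et al. (2021) requires a leader without eigenvalues in the open right half-plane, and removing this restriction is posed there as future work.

For unknown IDs, most of the theory concerns stability. Sufficient conditions for time-varying delays come from small-gain arguments, Lyapunov–Krasovskii functionals (LKFs) and partial integral equations (Kao & Lincoln, 2004; Karafyllis & Krstic, 2013; Fridman, 2014; Talitckii et al., 2026). The delay margin of time-invariant controllers is limited by the unstable poles (Middleton & Miller, 2007; Qi et al., 2017). Time-varying controllers tolerate arbitrarily large constant delays (Miller & Davison, 2005), so limits proved for one controller class need not hold for another.

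Less is known about accuracy. A time-varying ID distorts the feedforward input, and van de Wouw et al. (2010) bound the resulting error for a given controller. The same effect appears in Jiang et al. (2021). Their homogeneous followers track exactly, but their heterogeneous followers only achieve a bounded error, driven by the term
$$B_iU_i\big(x_0(t)-x_0(t-\tau_{u_i}(t))\big).$$
For fixed gains this term is of first order in the delay. Sampled-data theory suggests that some error is unavoidable, since ripple-free tracking needs a continuous-time internal model (Franklin & Emami-Naeini, 1986). Higher-order sliding modes suggest that the error can be much smaller, since their accuracy is a power of the sampling period (Levant, 2003). We are not aware of a result that determines the least error when the controller is unrestricted. This is the question addressed here.

The answer resembles the Bode-type limits for control over noisy channels (Braslavsky et al., 2007; Martins & Dahleh, 2008). The view of actuation uncertainty as a finite capacity is due to Ranade and Sahai (2019), and the design below is a form of noise shaping (cf. Güntürk, 2003). In the present problem, however, no channel noise is given. The delay may be smooth and slow, and the controller may measure it and use inputs of arbitrary shape. The main step is to show that the delay still acts as noise proportional to the increments of the input.

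The contributions are as follows.

- For delay bounds in the range (10), the least worst-case error over all causal protocols is enclosed by a single water-filling expression (Theorem 1). Apart from an explicit roll-off factor, the constants do not depend on the follower's order or parameters, on the leader, or on the network.
- The upper bound is achieved by a fully distributed controller without distributed-delay terms, designed by a convex program with one LMI. Its observer has an assignable convergence rate for every linear leader and all bounded, known CDs.
- Zero error and finite error are characterized in the same range, and the conditions are necessary for every delay bound. In the remaining case the exact order of the error as $\bar\tau\to0$ is found (Theorem 2).

## 2. Preliminaries and problem formulation

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|d|_R^2=d^TRd$. The imaginary unit is $\mathrm j$, $G^*$ is the conjugate transpose, and $\hat f$ is the Laplace transform of $f$. For a signal $e$,
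$$\|e\|_{\rm rms}^2=\limsup_{T\to\infty}\frac1T\int_0^T|e(t)|^2dt .$$
We write $a\asymp b$ if $a/b$ lies between two positive constants.

**Graph theory.** Node $0$ is the leader and nodes $1,\dots,N$ are followers. Set $a_{ij}=1$ if $i$ receives from $j\ne i$, and $a_{ij}=0$ otherwise. Let $l_{ii}=\sum_ja_{ij}$.

**System model.** As in Jiang et al. (2021), consider
$$\begin{aligned}\dot x_i(t)&=A_ix_i(t)+B_iu_i(t-\tau_{u_i}(t))+v_i(t),& y_i&=C_ix_i,\\ \dot x_0(t)&=A_0x_0(t),& y_0&=C_0x_0,\end{aligned}\tag{1}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$ and a disturbance $v_i$. Follower $i$ measures $x_i$. The CD from $j$ to $i$ is $\tau_{ij}(t)$, and the tracking error is $e_i=y_i-y_0$.

**Assumption 1.** Each ID is differentiable, with $0\le\tau_{u_i}\le\bar\tau_i$ and $\dot\tau_{u_i}\le\hat\tau_i$, where $\bar\tau_i,\hat\tau_i>0$.

**Assumption 2.** The CDs are nonnegative, measurable and bounded, and follower $i$ knows $\tau_{ij}(t)$ at time $t$. The bound need not be known.

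**Assumption 3.** The digraph has a spanning tree rooted at the leader.

**Assumption 4.** $(A_i,B_i,C_i)$ is minimal, $B_i$ has full column rank, and the regulator equations (Huang, 2004)
$$X_iA_0=A_iX_i+B_iU_i,\qquad C_iX_i=C_0\tag{2}$$
have a solution.

**Assumption 5.** $A_0$ has no eigenvalue with negative real part, and $(A_0,x_0(0))$ is controllable.

The last assumption is a normalization. It is obtained by discarding the leader's decaying modes and restricting $A_0$ to the span of its trajectory. It implies that the entries of $x_0(t)$ span all the modes $t^ke^{\lambda t}$ of $A_0$. For a matrix $F$, the value $\|Fx_0\|_{\rm rms}$ is then finite only if $Fx_0$ is bounded, and zero only if $F=0$.

A *causal protocol* is any deterministic rule that produces locally bounded Borel inputs whose values up to time $t$ are determined by the initial data and the delays up to time $t$. It may be centralized, nonlinear and time-varying. It may also know the leader's trajectory and measure all delays. For the given leader trajectory and zero disturbances, define
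$$E_i^\star=\inf_{\text{causal protocols}}\ \sup\ \|e_i\|_{\rm rms},$$
where the supremum is over the admissible delays and the followers' initial data.

**Problem 1.**

- I: Decide when $E_i^\star$ is zero and when it is finite.
- II: Determine its size.
- III: Find a fully distributed controller with comparable accuracy.

## 3. Communication-delay-related observer

Choose $\kappa$ larger than the real part of every eigenvalue of $A_0$. Put $\zeta_0=x_0$ and $\sigma_0=1$. Follower $i$ runs
$$\begin{aligned}\dot\zeta_i&=(A_0-\kappa I)\zeta_i+\sum_{j=0}^Na_{ij}\big[e^{(A_0-\kappa I)\tau_{ij}}\zeta_j(t-\tau_{ij})-\zeta_i\big],\\ \dot\sigma_i&=-\kappa\sigma_i+\sum_{j=0}^Na_{ij}\big[e^{-\kappa\tau_{ij}}\sigma_j(t-\tau_{ij})-\sigma_i\big],\qquad \xi_i=\zeta_i/\sigma_i .\end{aligned}\tag{3}$$
The initial histories are continuous, and that of the scalar $\sigma_i$ is positive.

**Lemma 1.** Under Assumptions 2 and 3, $|\xi_i(t)-x_0(t)|\le c_0\|e^{(A_0-\kappa I)t}\|$, where $c_0$ does not depend on $t$.

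*Proof.* See Appendix A. ∎

**Remark 1.** Observer (3) adds a discount and a normalization to that of Jiang et al. (2021). The normalization is borrowed from ratio consensus (Hadjicostis & Charalambous, 2014). The rate does not depend on the graph or the CDs, although $c_0$ does. In discrete time, Mitra et al. (2018) obtain assignable rates by using age-of-information indices.

From now on we consider one follower and drop the index $i$. Write $\tau=\tau_{u_i}$ and $G(s)=C(sI-A)^{-1}B$. Let $\mathcal S$ be the set of pairs $(X,U)$ such that
$$XA_0=AX+BU,\qquad (CX-C_0)x_0\ \text{ and }\ UA_0x_0\ \text{ are bounded}.\tag{4}$$
This set is affine or empty. Its elements describe steady motions of the delay-free follower with bounded error and bounded input rate. For $(X,U)\in\mathcal S$, the controller is
$$u=U\xi+\eta,\qquad\dot\eta=K\,\mathrm{col}(x-X\xi,\eta).\tag{5}$$
Put $z=\mathrm{col}(x-Xx_0,\eta)$ and
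$$\mathcal A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad\mathcal B_1=\begin{bmatrix}B\\0\end{bmatrix},\quad\mathcal B_2=\begin{bmatrix}0\\I_p\end{bmatrix},\quad\mathcal C=\begin{bmatrix}C&0\end{bmatrix}.$$
For $t\ge\bar\tau$,
$$\dot z=(\mathcal A+\mathcal B_2K)z+\mathcal B_1d+\varpi,\qquad d(t)=-\int_{t-\tau(t)}^t(Kz+UA_0x_0)\,ds .\tag{6}$$
By Lemma 1, $\varpi$ equals $\mathrm{col}(v,0)$ plus an exponentially decaying term.

## 4. Stability analysis

For $h>0$ and a real $p\times p$ matrix $Z\succ0$, define
$$J_h(X,U,Z)=\|(CX-C_0)x_0\|_{\rm rms}^2+h^2\|Z^{-1/2}UA_0x_0\|_{\rm rms}^2 .\tag{7}$$

**Lemma 2.** Let Assumptions 2, 3 and 5 hold and let $(X,U)\in\mathcal S$. Suppose that $\bar P\succ0$ and $Z\succ0$ satisfy
$$\begin{bmatrix}\mathcal A\bar P+\bar P\mathcal A^T+\mathcal B_1Z\mathcal B_1^T-\frac1{2\bar\tau^2}\mathcal B_2Z\mathcal B_2^T&\bar P\mathcal C^T\\ \mathcal C\bar P&-I\end{bmatrix}\prec0,\tag{8}$$
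and set $K=-\frac1{2\bar\tau^2}Z\mathcal B_2^T\bar P^{-1}$. Then, for every measurable ID with values in $[0,\bar\tau]$:

1. $z$ and $e$ are bounded if $v$ is bounded.
2. $\|e\|_{\rm rms}^2\le3J_{\bar\tau}(X,U,Z)$ if $v=0$.
3. $e\to0$ exponentially if $v=0$, $CX=C_0$ and $UA_0=0$.

*Proof.* Let $P=\bar P^{-1}$ and $R=Z^{-1}$. A Schur complement in (8) and completion of the square in $d$ give $\epsilon>0$ such that
$$2z^TP[(\mathcal A+\mathcal B_2K)z+\mathcal B_1d]+|\mathcal Cz|^2+2\bar\tau^2|Kz|_R^2\le|d|_R^2-3\epsilon|z|^2 .$$
Jensen's inequality gives $|d|_R^2\le2\bar\tau\int_{t-\bar\tau}^t(|Kz|_R^2+|UA_0x_0|_R^2)\,ds$. Consider the LKF
$$V=z^TPz+\int_{-\bar\tau}^0\int_{t+\theta}^t\Big(2\bar\tau|Kz(s)|_R^2+\frac\epsilon{\bar\tau}|z(s)|^2\Big)ds\,d\theta .$$
Along (6), for some $\delta,c'>0$,
$$\dot V+2\delta V+|\mathcal Cz|^2\le2\bar\tau\int_{t-\bar\tau}^t|UA_0x_0|_R^2\,ds+c'|\varpi|^2 .$$
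Since $e=\mathcal Cz+(CX-C_0)x_0$, claims 1 and 3 follow. For $v=0$, averaging in time gives $\|\mathcal Cz\|^2_{\rm rms}\le2\bar\tau^2\|Z^{-1/2}UA_0x_0\|^2_{\rm rms}$. Claim 2 then follows from $(a+\sqrt2b)^2\le3(a^2+b^2)$. ∎

**Algorithm 1 (controller design for one follower).**

1. Input: the follower and leader models and the bound $\bar\tau$.
2. Minimize $J_{\bar\tau}(X,U,Z)$ over $(X,U)\in\mathcal S$, $\bar P\succ0$ and $Z\succ0$, subject to (8).
3. Output: $X$, $U$ and the gain $K$ of Lemma 2.

This program is convex and contains no network data. The leader's initial state enters only as a weight in the objective.

The next lemma identifies matrices $Z$ for which (8) is feasible. Let $\mathcal Z(h)$ be the set of $Z\succ0$ such that
$$\int_0^{1/h}\ln\det\big(I+G(\mathrm j\omega)ZG(\mathrm j\omega)^*\big)d\omega\le\frac1h,\qquad\sup_{\omega\ge1/h}\|G(\mathrm j\omega)Z^{1/2}\|\le1 .\tag{9}$$
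Let $\omega_*$ be the largest of the following numbers:

- the sum of the positive real parts of the eigenvalues of $A$;
- the moduli of the eigenvalues of $A$ in the closed right half-plane;
- the moduli of the eigenvalues of $A_0$ on the imaginary axis.

Stable modes of the follower do not enter $\omega_*$. The range of delays considered is
$$30\,\bar\tau\,\omega_*<1 .\tag{10}$$
In this range $\mathcal Z(30\bar\tau)$ contains all small positive multiples of $I$.

**Lemma 3.** Under Assumption 4 and (10), if $Z\in\mathcal Z(30\bar\tau)$, then (8) with $Z/4$ in place of $Z$ has a solution $\bar P\succ0$.

*Proof.* See Appendix B. ∎

## 5. Tracking error analysis

Define
$$\mathcal E(h)^2=\inf\{J_h(X,U,Z):(X,U)\in\mathcal S,\ Z\in\mathcal Z(h)\},\qquad\inf\emptyset=\infty .\tag{11}$$
This quantity involves only the delay-free follower and the leader. To account for resonances above a frequency $\Omega$, define the roll-off constant
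$$M(\Omega)=\sup_{Z\succ0}\ \frac{\sup_{\omega\ge\Omega}\|G(\mathrm j\omega)Z^{1/2}\|}{\exp\big(\frac1\Omega\int_0^\Omega\ln\|G(\mathrm j\omega)Z^{1/2}\|\,d\omega\big)} .\tag{12}$$

**Lemma 4.** If $p=1$ and $|G(\mathrm j\omega)|$ is nonincreasing on $\omega>0$, then $M(\Omega)\le1$. In general, $M(\Omega)$ is finite if $A$ has no eigenvalue in $\mathrm j[\Omega,\infty)$, and $M(\Omega)\le50^n$ if $\Omega$ is at least twice the spectral radius of $A$.

*Proof.* The first claim is immediate. For the others, fix $\omega\ge\Omega$ and choose unit vectors $a,b$ with $|a^*G(\mathrm j\omega)Z^{1/2}b|=\|G(\mathrm j\omega)Z^{1/2}\|$. The scalar function $a^*GZ^{1/2}b$ has denominator $\det(sI-A)$ and fewer than $n$ zeros. We compare each factor at $\mathrm j\omega$ with its geometric mean over $\mathrm j[0,\Omega]$.

The geometric mean of $|s-\lambda|$ is always at least $\Omega/(2e)$, and it is at least $|\lambda|/2$ if $|\lambda|>2\Omega$. Each zero therefore contributes at most $6e\,\omega/\Omega$ to the ratio. Each pole outside $\mathrm j[\Omega,\infty)$ contributes at most a constant times $\Omega/\omega$, and the constant is at most 3 if the pole has modulus at most $\Omega/2$. Finally, $18e<50$. ∎

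The central estimate is the following converse.

**Lemma 5.** Let Assumptions 4 and 5 and (10) hold. There is $c\in(0,1)$, depending only on $p$ and $\min\{\hat\tau,1\}$, with the following property. Suppose that, for $v=0$ and some fixed initial data, a causal protocol gives $\|e\|_{\rm rms}<E<\infty$ for every $C^\infty$ delay with $0\le\tau\le\bar\tau$ and $|\dot\tau|\le\hat\tau$. Then
$$\mathcal E(c\bar\tau)\le2\big(1+M(1/\bar\tau)\big)E .$$

*Proof.* See Appendix C. ∎

**Theorem 1.** Under Assumptions 1–5 and (10),
$$\boxed{\ \frac{\mathcal E(c\bar\tau)}{2\,(1+M(1/\bar\tau))}\ \le\ E^\star\ \le\ 2\,\mathcal E(30\bar\tau)\ }\tag{13}$$
where $c$ is the constant of Lemma 5. The upper bound remains true if the protocols are restricted to (3) and (5), designed by Lemma 2, and the delays are allowed to be merely measurable.

*Proof.* The lower bound is Lemma 5. For the upper bound, take $(X,U)\in\mathcal S$ and $Z\in\mathcal Z(30\bar\tau)$. Lemmas 2 and 3 give a controller with
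$$\|e\|_{\rm rms}^2\le3J_{\bar\tau}(X,U,Z/4)\le3J_{30\bar\tau}(X,U,Z).$$
Now take the infimum. ∎

**Remark 2.** Suppose that some protocol achieves an error below $E$ for smooth, slow delays bounded by $\bar\tau$. By (13), the LMI design achieves an error below $4(1+M(1/\bar\tau))E$ for all measurable delays bounded by $c\bar\tau/30$. Centralization, nonlinearity and delay measurement therefore gain no more than these factors. The constant $c$ comes from a compactness argument and is not computed here.

**Remark 3.** For one input, $\mathcal Z(h)=(0,\gamma(h)^{-2}]$. Here the *water level* $\gamma(h)$ is the least $\gamma\ge\sup_{\omega\ge1/h}|G(\mathrm j\omega)|$ such that
$$\int_0^{1/h}\ln\Big(1+\frac{|G(\mathrm j\omega)|^2}{\gamma^2}\Big)d\omega\le\frac1h .$$
Suppose also that there is one output, that $x_0$ is bounded, and that $y_0=\sum_kY_ke^{\mathrm j\omega_kt}$. Minimizing (7) frequency by frequency gives
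$$\mathcal E(h)^2=\sum_{\omega_k\ne0}\frac{(h\gamma(h)\omega_k)^2}{|G(\mathrm j\omega_k)|^2+(h\gamma(h)\omega_k)^2}\,|Y_k|^2,$$
where a term is zero if $\mathrm j\omega_k$ is a pole of $G$. The integral has the form of a Gaussian information rate. In this sense the delay behaves like a channel of capacity proportional to $1/\bar\tau$ that carries the increments of the input.

We turn to Objective I and the order of the error. Suppose that $\mathcal S\ne\emptyset$ and that no solution of (2) has $UA_0=0$. If no pair in $\mathcal S$ satisfies $CX=C_0$, put $\rho=-1$. Otherwise let $\rho\ge1$ be the largest integer for which some pair in $\mathcal S$ satisfies
$$CX=C_0,\qquad CA^kBUA_0=0\quad(0\le k\le\rho-2).\tag{14}$$
Assumption 4 gives $\rho\le n$. For a bounded leader and one input, $\rho$ is the least $k$ with $CA^{k-1}B\ne0$, that is, the relative degree.

**Theorem 2.** Let Assumptions 1–5 hold.

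1. If $E^\star<\infty$, then $\mathcal S\ne\emptyset$. The converse holds under (10), and (3), (5) then keep the error bounded for all bounded disturbances.
2. If $E^\star=0$, then (2) has a solution with $UA_0=0$. The converse holds under (10), and (3), (5) then give exponential tracking for $v=0$.
3. If $\mathcal S\neq\emptyset$ and (2) has no solution with $UA_0=0$, then $E^\star\asymp\bar\tau^{\rho+1}$ as $\bar\tau\to0$, with the follower, the leader and $\hat\tau$ fixed.

*Proof.* The two converses follow from Lemmas 2 and 3. Since $E^\star$ is nondecreasing in $\bar\tau$, it suffices to prove the two necessity claims for small $\bar\tau$. The first then follows from (13), and the second from parts 1 and 3. By (13) and Lemma 4, part 3 reduces to $\mathcal E(h)\asymp h^{\rho+1}$ as $h\to0$. In this proof, $c'$ denotes positive constants independent of $h$ and $Z$.

*Lower bound.* Let $h\le1$ and $Z\in\mathcal Z(h)$. The polynomial matrix $\det(sI-hA)\,G(s/h)Z^{1/2}$ has degree less than $n$. By (9) it is uniformly bounded on $\mathrm j[1,2]$, so its coefficients are uniformly bounded. Expanding $G(s/h)Z^{1/2}$ at infinity gives $\|CA^{k-1}BZ^{1/2}\|\le c'h^{-k}$ for $1\le k\le n$. Therefore
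$$J_h\ge c'h^{2\rho+2}\Big(\|(CX-C_0)x_0\|_{\rm rms}^2+\sum_{1\le k\le\rho}\|CA^{k-1}BUA_0x_0\|_{\rm rms}^2\Big).$$
The bracket is a nonnegative quadratic function on the affine set $\mathcal S$, so it attains its minimum. This minimum is positive by the definition of $\rho$.

*Upper bound.* Let $\rho\ge1$, take a pair satisfying (14), and let $\Pi$ be the orthogonal projector onto the range of $UA_0$. Put $Z=\delta(h^{-2\rho}\Pi+I)$. Above a fixed frequency $\omega_1$,
$$\|GZG^*\|\le c'\delta\big((h\omega)^{-2\rho}+1\big).$$
Hence $h$ times the integral in (9) is at most
$$O(h\ln(1/h))+p\int_0^1\ln\big(1+c'\delta(\theta^{-2\rho}+1)\big)d\theta .$$
For a small fixed $\delta$ and all small $h$, this gives $Z\in\mathcal Z(h)$. Moreover, $J_h\le h^{2\rho+2}\|UA_0x_0\|^2_{\rm rms}/\delta$. If $\rho=-1$, use any pair in $\mathcal S$ and $Z=\delta I$. ∎

**Remark 4.** The condition $UA_0=0$ says that the feedforward input $Ux_0$ is constant. Homogeneous MASs satisfy it with $U=0$, including unstable ones. When it fails, no causal protocol can make $e\to0$ for all admissible delays, however small $\bar\tau$ and $\hat\tau$ are. This is the counterpart, for smooth delays and unrestricted protocols, of the ripple-free condition of Franklin and Emami-Naeini (1986).

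## 6. Examples

**Example 1.** Take the platooning follower used by Jiang et al. (2021):
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-2\end{bmatrix},\quad B=\begin{bmatrix}0\\0\\2\end{bmatrix},\quad C=\begin{bmatrix}I_2&0\end{bmatrix},\quad C_0=I_2 .$$
For the leader $A_0=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, which their Assumption 6 excludes, (2) holds with $U=0$, and $\omega_*=0$. Exact tracking is therefore possible for every $\bar\tau$.

For $A_0=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, the unique solution has $U=[-1\ \ {-\tfrac12}]$. Since $CB=0$ and $CAB\ne0$, we get $E^\star\asymp\bar\tau^3$. The first-order residual term can thus be suppressed to third order, and no further.

**Example 2.** The independence of $c$ from the order $n$ allows $n$ and $\bar\tau$ to vary together. Let $G(s)=(1+s)^{-n}$ and $y_0(t)=t$. Then $\omega_*=0$, $M\le1$ and $\mathcal E(h)=h\gamma(h)$.

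Write $\gamma^{-2}=(1+\omega_c^2)^n$ with $\omega_c\le1/h$. The integral in Remark 3 exceeds
$$\int_0^{\omega_c}n\ln\frac{1+\omega_c^2}{1+\omega^2}\,d\omega=2n(\omega_c-\arctan\omega_c)$$
by an amount between $0$ and $(\ln2)/h$. For $h\le1$, the largest admissible $\omega_c$ is therefore of order $1/(nh)$ if $nh\le1$, and of order $(nh)^{-1/3}$ if $nh\ge1$. For small $\bar\tau$, Theorem 1 gives
$$\Big(\frac{E^\star}{\bar\tau}\Big)^{1/n}\asymp n\bar\tau\quad(n\bar\tau\le1),\qquad\ln\frac{\bar\tau}{E^\star}\asymp\Big(\frac n{\bar\tau^2}\Big)^{1/3}\quad(n\bar\tau\ge1).$$
The constants and the threshold on $\bar\tau$ depend only on $\hat\tau$.

## 7. Conclusions and future directions

Known, bounded communication delays cost no asymptotic accuracy, even when the leader is unstable. Time-varying input delays impose an error that no causal protocol can remove, unless a constant feedforward input suffices. In the range (10), this error is described by the water-filling expression (11), up to constants and the roll-off factor. A local LMI design meets the upper bound.

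The sharp constants in (13), the replacement of $M$ by an exact description of high-frequency resonances, and the case of unknown communication delays are not settled here.

## Appendix A. Proof of Lemma 1

Let $\tau_c$ bound the CDs. The weights $\sigma_i$ remain positive. If $j$ is the parent of $i$ in the spanning tree, then
$$\dot\sigma_i\ge-(\kappa+l_{ii})\sigma_i+e^{-\kappa\tau_c}\inf_t\sigma_j .$$
Induction from the root shows that every $\sigma_i$ is bounded away from zero.

Since $x_0(t)=e^{A_0\tau_{ij}}x_0(t-\tau_{ij})$, the functions $\sigma_ix_0$ satisfy the same equations as the $\zeta_i$. Hence $\chi_i=e^{-(A_0-\kappa I)t}(\zeta_i-\sigma_ix_0)$ satisfies
$$\dot\chi_i=\sum_ja_{ij}\big[\chi_j(t-\tau_{ij})-\chi_i\big],\qquad\chi_0=0 .$$
By variation of constants, these averaging equations preserve every ball centered at the origin that contains the initial histories. So $\chi_i$ is bounded, and the claim follows from $\xi_i-x_0=e^{(A_0-\kappa I)t}\chi_i/\sigma_i$. ∎

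## Appendix B. Proof of Lemma 3

Two standard results are used.

**Fact 1** (spectral factorization; Rosenblum & Rovnyak, 1985). Let $W$ be measurable and Hermitian, with $\frac12I\preceq W(\omega)\preceq I$ and $W(-\omega)=\overline{W(\omega)}$. Then there is a real $Q$ with $Q,Q^{-1}\in H_\infty$ and $Q(\mathrm j\omega)^*W(\omega)Q(\mathrm j\omega)=I$ almost everywhere.

**Fact 2** (full-information control; Zhou et al., 1996, Ch. 16). Consider $\dot z=\mathcal Az+B_dd'+B_\mu\mu$, with $(\mathcal A,B_\mu)$ stabilizable, and let $C_z$ have full column rank. Suppose an internally stabilizing rational controller that uses $z$ and $d'$ makes the $H_\infty$ norm from $d'$ to $\mathrm{col}(C_zz,\mu)$ less than one. Then
$$P\mathcal A+\mathcal A^TP+P(B_dB_d^T-B_\mu B_\mu^T)P+C_z^TC_z=0$$
has a solution $P\succeq0$. It is positive definite because $C_z^TC_z\succ0$.

Rescale time and the input so that $\bar\tau=1/30$ and $Z=I$.

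**Step 1: a sensitivity function.** Let $K_0$ be the linear-quadratic gain for the cost $\int(|Cx|^2+|u|^2)dt$, and put
$$S_0=I-K_0(sI-A+BK_0)^{-1}B .$$
Both $S_0$ and $GS_0=C(sI-A+BK_0)^{-1}B$ are stable. Kalman's equality gives $S_0^*(I+G^*G)S_0=I$ on the imaginary axis.

Apply Fact 1 with $W=I$ for $|\omega|<1$ and $W=S_0^*S_0$ for $|\omega|\ge1$. The second condition in (9) ensures $W\succeq I/2$. Put $S=S_0Q$. Then $Q(\mathrm j\omega)$ is unitary for $|\omega|<1$, and $S(\mathrm j\omega)$ is unitary for $|\omega|>1$. It follows that
$$\|S\|_\infty\le1,\qquad\|GS\|_\infty\le1 .$$

**Step 2: its bandwidth.** We have $\det S_0=\det(sI-A)/\det(sI-A+BK_0)$. So $\det S$ is an outer function times the Blaschke product of the eigenvalues $\lambda$ of $A$ with $\mathrm{Re}\,\lambda>0$. On the axis, $|\det S|^{-2}$ equals $\det(I+G^*G)$ for $|\omega|<1$ and equals $1$ for $|\omega|>1$. For $\mathrm{Re}\,s>0$ and $|s|\ge6$, the Poisson formula, (9) and (10) give
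$$-\ln|\det S(s)|\le\frac{|s|}{(|s|-1)^2}\Big(2\sum_\lambda\mathrm{Re}\,\lambda+\frac1\pi\Big)\le\frac6{25}\Big(2+\frac1\pi\Big)<\ln2 .$$
Since $S(s)$ is a contraction, $\|S(s)^{-1}\|\le2$ there.

The reflection $S(s)=(S(-\bar s)^*)^{-1}$ now extends $S$ analytically to $|s|>6$, with $\|S\|\le2$. The value $S(\infty)$ is real orthogonal. Multiplying $Q$ on the right by its inverse, we may assume $S(\infty)=I$. Schwarz's lemma gives $\|S(s)-I\|\le18/|s|$ for $|s|>6$. Together with $\|S\|_\infty\le1$, this yields
$$\|s(S-I)\|_\infty\le18 .$$

**Step 3: the LMI.** The function $Q=S_0^{-1}S$ is analytic at infinity with value $I$. Hence $Q=I+Y/(s+1)$ with $Y\in H_\infty$. Both $GS$ and $s(S-I)$ have the form $T_1+T_2Y$, where $T_1,T_2$ are stable, proper and rational. Map the half-plane to the unit disc, dilate $Y$, and truncate its Taylor series. Since $T_1,T_2$ are continuous on the closed disc, this makes $Y$ rational and increases the two norms arbitrarily little.

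The stable maps
$$z=T_zd=\mathrm{col}\big((sI-A+BK_0)^{-1}BQ,\ S-I\big)d,\qquad\dot\eta=s(S-I)d$$
satisfy $\dot z=\mathcal Az+\mathcal B_1d+\mathcal B_2\dot\eta$ and $\mathcal Cz=GSd$. They are realized with internal stability by $\dot\eta=s(S-I)d+K_s(z-T_zd)$, where $K_s$ stabilizes the controllable pair $(\mathcal A,\mathcal B_2)$.

Put $d=d'/2$ and $\mu=2\sqrt2\,\bar\tau\dot\eta$. Up to the approximation error, the squared norm from $d'$ to $\mathrm{col}(\mathcal Cz,\mu)$ is at most
$$\tfrac14+2\cdot18^2/30^2=0.97 .$$
Fact 2 therefore applies with $C_z^TC_z=\mathcal C^T\mathcal C+\epsilon I$ for a small $\epsilon>0$. Then $\bar P=P^{-1}$ solves (8) with $I/4$ in place of $Z$. ∎

## Appendix C. Proof of Lemma 5

The proof constructs random smooth delays that inject noise comparable to the oscillation of the input. Correlating the delayed input with this noise produces a linear kernel, although the protocol need not be linear. A Poisson inequality for this kernel bounds the integral in (9). The mean trajectory supplies $(X,U)$.

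Rescale time so that $\bar\tau=1$, and fix all delays other than $\tau$. Put
$$w(t)=u(t-\tau(t)),\quad\Phi(t)=Ce^{At}B,\quad r=\frac{\min\{\hat\tau,1\}}4,\quad\ell=\frac1{64p} .$$
Extend $w$ and $e$ by zero to $t<0$. The constants $c_1,c_2,\dots$ depend only on $p$ and $r$.

### Step 1: a family of delays

For $k\ge0$, let $I_k=(k\ell,(k+2)\ell)$ and $t_k=k\ell+\frac12-\ell$. Given $b_k\in C_c^\infty(I_k)$ with $|b_k'|\le r$, define
$$\alpha(s)=s+\tfrac12+\sum_kb_k(s),\qquad\tau(t)=t-\alpha^{-1}(t).$$
The input sent at time $s$ arrives at time $\alpha(s)$. We have $|\alpha'-1|\le2r\le\frac12$ and $|\alpha(s)-s-\frac12|\le\ell/2$. Hence $\tau$ is smooth, $0\le\tau\le1$ and $|\dot\tau|\le4r\le\hat\tau$. Also,
$$\alpha(I_k)\subset t_k+[\ell/2,7\ell/2],\qquad\int_{\alpha(I_k)}w\,dt=\int_{I_k}u\,\alpha'\,ds .\tag{C.1}$$
By causality, $b_k,b_{k+1},\dots$ have no influence on $u$ up to time $t_k$. In particular they have no influence on $u|_{I_k}$, so $b_k$ may be chosen as a function of $u|_{I_k}$.

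For $a\in\mathbb R^p$, define the oscillation
$$o_k(a)=\min_{\beta\in\mathbb R}\int_{I_k}|a^Tu-\beta|\,ds .$$
The vectors $\int_{I_k}ub'\,ds$, with $b\in C_c^\infty(I_k)$ and $|b'|\le r$, form a bounded symmetric set. By $L^1$–$L^\infty$ duality, its support function is $r\,o_k(a)$.

From this set choose a basis of its span whose determinant, in absolute value, is at least half the supremum. Pad it with zeros to obtain $p$ vectors $\nu_{k,l}=\int ub_{k,l}'\,ds$. Make this choice depend only on $u|_{I_k}$. By Cramer's rule, every element of the set has coefficients of modulus at most 2 in this basis. Thus
$$r\,o_k(a)\le2\sum_{l=1}^p|a^T\nu_{k,l}| .\tag{C.2}$$

Each sequence of labels $\theta_k\in\{\pm1,\dots,\pm p\}$ now defines a delay recursively, through
$$b_k=\mathrm{sgn}(\theta_k)\,b_{k,|\theta_k|},\qquad\nu_k=\int ub_k'\,ds=\mathrm{sgn}(\theta_k)\,\nu_{k,|\theta_k|}.$$
The following property is essential.

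**(P)** With the other labels fixed, changing $\theta_k$ changes $w$ on $[0,t_k+\frac18]$ only inside the fixed interval $\alpha(I_k)$. Moreover, $\int_{\alpha(I_k)}w\,dt-\nu_k$ does not depend on $\theta_k$.

Indeed, $\alpha^{-1}(t_k+\frac18)\le k\ell+\frac18$, and every window $I_{k'}$ that meets $(-\infty,k\ell+\frac18]$ ends before $t_k$. On that half-line, neither $u$ nor any $b_{k'}$ with $k'\ne k$ depends on $\theta_k$. Now (P) follows from (C.1).

### Step 2: randomization

The label sequences form a compact metric space, and $\int_0^T|e|^2dt$ depends on only finitely many labels. The sets
$$\Big\{\theta:\ \int_0^T|e|^2dt\le E^2T\ \text{ for all }T\ge T_0\Big\},\qquad T_0\in\mathbb N,$$
are therefore closed. By hypothesis they cover the space. By Baire's theorem, one of them contains all sequences with some fixed prefix $\theta_0,\dots,\theta_{k_0-1}$.

Fix this prefix and let the remaining labels be independent and uniform. From now on, sums over $k$ start at $k_0$. With $\langle\chi\rangle_\epsilon=\epsilon\int_0^\infty e^{-\epsilon t}\chi(t)\,dt$, integration by parts gives
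$$\limsup_{\epsilon\to0}\langle\mathbb E|e|^2\rangle_\epsilon\le E^2 .\tag{C.3}$$
Given the other labels, $\nu_k$ has mean zero. Hence, for each $b\in\mathbb R^p$, the variables $b^T\nu_k$ are orthogonal. By (C.2),
$$\mathbb E\,o_k(a)^2\le(2p/r)^2\,\mathbb E(a^T\nu_k)^2 .\tag{C.4}$$

### Step 3: an a priori bound

We claim that there is a constant $c_G$, which may depend on the follower, such that
$$\mathbb E|\nu_k|^2\le c_G\,\mathbb E\int_{t_k}^{t_k+1/8}|e|^2dt .\tag{C.5}$$
This bound serves only to justify limits, and $c_G$ does not enter the result.

Fix the labels other than $\theta_k$. Let $\Delta_l$ be the difference of $w(t_k+\cdot)$ on $[0,\frac18]$ between $\theta_k=l$ and $\theta_k=-l$, extended by zero. By (P), (C.1) and (C.2),
$$\operatorname{supp}\Delta_l\subset[0,4\ell],\quad\int\Delta_l=2\nu_{k,l},\quad\|a^T\Delta_l\|_{L^1}\le\frac6r\sum_{l'}|a^T\nu_{k,l'}|\ \text{ for all }a .$$
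The corresponding difference of $e(t_k+\cdot)$ is $\Phi*\Delta_l$. It suffices to bound $\max_l|\nu_{k,l}|$ by a constant times $\max_l\|\Phi*\Delta_l\|_{L^2(0,1/8)}$, uniformly over all families with these three properties.

Suppose no such constant exists. Normalize $\max_l|\nu_{k,l}|=1$ and pass to weak-$*$ limits. We obtain measures $\Delta_l$ on $[0,4\ell]$ with $\Phi*\Delta_l=0$ on $(0,\frac18)$. Their total masses span a subspace $\mathcal V\ne\{0\}$, and by the third property they take values in $\mathcal V$. The function $\Phi*\Delta_l$ is analytic for $t>4\ell$, so it vanishes on $(0,\infty)$. Thus $G\hat\Delta_l=0$. For small real $s$ the vectors $\hat\Delta_l(s)$ span $\mathcal V$, so $G$ vanishes on $\mathcal V$. This contradicts Assumption 4 and proves (C.5).

By (C.3) and (C.5), the matrices
$$\Sigma_\epsilon=\epsilon\sum_ke^{-\epsilon t_k}\,\mathbb E[\nu_k\nu_k^T]$$
stay bounded as $\epsilon\to0$. Fix a sequence $\epsilon\to0$ along which $\Sigma_\epsilon\to\Sigma$. All later limits are taken along subsequences of it. Also, $\mathbb E|\nu_k|^2=O(k)$. Since consecutive windows overlap, (C.4) shows that $\mathbb E\int_0^T|w|\,dt$ grows at most polynomially.

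### Step 4: the correlation kernel

Let $\psi=(16/\ell^2)(\mathbf 1_{[0,\ell/4]}-\mathbf 1_{(\ell/4,\ell/2]})$ and $g=\psi*w$. Then $\int\psi=0$ and $\int t\psi=-1$. Moreover, $\hat\psi(s)=s\varphi(s)$ with $\varphi$ entire and $|\varphi(\mathrm j\omega)|\ge\frac12$ for $|\omega|\le1$.

For large $t$, the interval $\alpha^{-1}([t-\ell/2,t])$ has length at most $\ell$. It lies in the closure of some $I_k$ with $0\le t-t_k\le4\ell$, and then $|a^Tg(t)|\le24\ell^{-2}o_k(a)$. By (C.4), and by (C.3) with Young's inequality,
$$\limsup\langle\mathbb E(a^Tg)^2\rangle_\epsilon\le c_1a^T\Sigma a,\qquad\limsup\langle\mathbb E|\psi*e|^2\rangle_\epsilon\le c_1E^2 .\tag{C.6}$$

For a process $\chi$, put
$$(\Gamma_\epsilon\chi)(t)=\epsilon\sum_ke^{-\epsilon t_k}\,\mathbb E[\chi(t_k+t)\nu_k^T].$$
If $\chi$ is scalar and $b\in\mathbb R^p$, the Cauchy–Schwarz inequality gives
$$\big((\Gamma_\epsilon\chi)(t)b\big)^2\le(b^T\Sigma_\epsilon b)\ \epsilon\sum_ke^{-\epsilon t_k}\frac{\big(\mathbb E[\chi(t_k+t)\,b^T\nu_k]\big)^2}{\mathbb E(b^T\nu_k)^2},$$
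where terms with zero denominator are omitted. Multiply by $e^{-\epsilon t}$, integrate, and substitute $t'=t_k+t$ in each term. Bessel's inequality for the orthogonal variables $b^T\nu_k$ then yields
$$\int_0^\infty e^{-\epsilon t}\big((\Gamma_\epsilon\chi)(t)b\big)^2dt\le(b^T\Sigma_\epsilon b)\,\langle\mathbb E\chi^2\rangle_\epsilon .\tag{C.7}$$

Let $f_\epsilon=\Gamma_\epsilon g$. By (P), the function $t\mapsto\mathbb E[w(t_k+t)\nu_k^T]$ vanishes on $(-\infty,\frac18]\setminus[0,4\ell]$. Its integral over $[0,4\ell]$ is $\mathbb E[\nu_k\nu_k^T]$. Since $e-\Phi*w$ is deterministic and $\mathbb E\nu_k=0$, we also have $\Gamma_\epsilon(\psi*e)=\Phi*f_\epsilon$.

By (C.6) and (C.7), a subsequence of $e^{-\epsilon t/2}f_\epsilon$ converges weakly in $L^2(0,\infty)$ to some $f$. On finite intervals, $f_\epsilon\to f$ weakly and $\Phi*f_\epsilon\to\Phi*f$ pointwise. Therefore
$$\|a^Tfb\|_{L^2}^2\le c_1(a^T\Sigma a)(b^T\Sigma b),\qquad\|\Phi*fb\|_{L^2}^2\le c_1E^2\,b^T\Sigma b .$$
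In addition, $f=0$ on $[5\ell,\frac18]$, $\int_0^{5\ell}f\,dt=0$ and $\int_0^{5\ell}tf\,dt=-\Sigma$.

### Step 5: the logarithmic integral

We show that
$$\int_0^1\ln\det\big(I+E^{-2}G(\mathrm j\omega)\Sigma G(\mathrm j\omega)^*\big)d\omega\le c_4 .\tag{C.8}$$
This is trivial if $\Sigma=0$. Otherwise write $\Sigma=LL^T$, where $L$ has $m\le p$ independent columns. By Step 4, $f=LFL^T$ for an $m\times m$ function $F$ with
$$\|F\|_{L^2}\le c_2,\quad F|_{[5\ell,1/8]}=0,\quad\int_0^{5\ell}F\,dt=0,\quad\int_0^{5\ell}tF\,dt=-I,\tag{C.9}$$
and $\|\Phi L*F\|_{L^2}\le c_2E$. Here Frobenius norms are used.

Every $F$ satisfying (C.9) has $\det\hat F\not\equiv0$. To see this, let $F_0=F\mathbf 1_{[0,5\ell]}$. Then $\hat F_0(s)=sI+O(s^2)$, so $\det\hat F_0\not\equiv0$. Expand the determinants with convolution in place of multiplication. The function obtained from $F_0$ is nonzero and supported in $[0,5m\ell]\subset[0,\frac18)$. On $[0,\frac18]$ it agrees with the function obtained from $F$. The latter is therefore nonzero, and so is its transform $\det\hat F$.

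The set (C.9) is weakly compact, and $F\mapsto\det\hat F(s)$ is weakly continuous for each $s>0$. By analyticity and compactness there is $c_3>0$ such that every member has $|\det\hat F(s_0)|\ge c_3$ at some $s_0\in[1,2]$.

Let $\mathsf p(\omega)=s_0/(\pi(s_0^2+\omega^2))$. The function $\det\hat F$ belongs to the Hardy space $H^{2/m}$, so Poisson's inequality gives
$$\int_{\mathbb R}\mathsf p\,\ln|\det\hat F(\mathrm j\omega)|\,d\omega\ge\ln c_3 .$$
Apply $\ln\det Y\le\operatorname{tr}Y$ to $Y=\hat F^*(I+E^{-2}L^TG^*GL)\hat F$. On the imaginary axis this gives
$$\ln\det(I+E^{-2}G\Sigma G^*)\le\|\hat F\|_{\rm Fr}^2+E^{-2}\|GL\hat F\|_{\rm Fr}^2-2\ln|\det\hat F| .$$
Integrate against $\mathsf p$, and apply Plancherel's theorem to $F$ and $\Phi L*F$. The left side is nonnegative, $\mathsf p\le1/\pi$, and $\mathsf p\ge2/(5\pi)$ on $[0,1]$. This proves (C.8).

### Step 6: the mean trajectory

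Let $\bar w=\mathbb Ew$ and $\bar e=\mathbb Ee$. Their Laplace transforms converge for $\mathrm{Re}\,s>0$. Let $\Lambda$ be the set of real $\omega$ for which $\mathrm j\omega$ is an eigenvalue of $A_0$. By (10), $\Lambda\subset[-1,1]$. By (C.3) and (C.6), along a further subsequence the limits
$$e_\omega=\lim\epsilon\,\hat{\bar e}(\mathrm j\omega+\epsilon),\qquad\mu_\omega=\lim\epsilon(\mathrm j\omega+\epsilon)\,\hat{\bar w}(\mathrm j\omega+\epsilon)$$
exist for all $\omega\in\Lambda$. Here we used $\widehat{\mathbb Eg}=s\varphi\hat{\bar w}$. The functions $e^{\mathrm j\omega t}$ are asymptotically orthonormal for $\langle\cdot\rangle_\epsilon$, so
$$\sum_\Lambda|e_\omega|^2\le E^2,\qquad\sum_\Lambda|a^T\mu_\omega|^2\le4c_1a^T\Sigma a .\tag{C.10}$$
Define the real signals $e^\circ=\sum_\Lambda e_\omega e^{\mathrm j\omega t}$ and $u^\circ$, where $\dot u^\circ=\sum_\Lambda\mu_\omega e^{\mathrm j\omega t}$. The constant term of $u^\circ$ is zero if $0\notin\Lambda$. Otherwise it is chosen below.

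Take $H$ with $A-HC$ Hurwitz, and put
$$T=C(sI-A+HC)^{-1}B,\qquad D=I-C(sI-A+HC)^{-1}H .$$
The follower's equation gives $D(\hat y_0+\hat{\bar e})=T\hat{\bar w}+R_0$, with $R_0$ stable and rational. The rational function
$$\Xi:=D(\hat y_0+\hat e^\circ)-T\hat u^\circ=D(\hat e^\circ-\hat{\bar e})+T(\hat{\bar w}-\hat u^\circ)+R_0$$
can have poles in the closed right half-plane only at eigenvalues of $A_0$. The second expression excludes them as follows.

- It is analytic for $\mathrm{Re}\,s>0$.
- For $\omega\in\Lambda\setminus\{0\}$ it gives $\epsilon\,\Xi(\mathrm j\omega+\epsilon)\to0$, so $\mathrm j\omega$ is not a pole.
- If $0\in\Lambda$, then $\epsilon^2(\hat{\bar w}-\hat u^\circ)(\epsilon)\to0$. Hence $\epsilon\,\Xi(\epsilon)=T(0)\,\epsilon(\hat{\bar w}-\hat u^\circ)(\epsilon)+o(1)$ and $\epsilon^2\Xi(\epsilon)\to0$. A pole at $0$ is thus simple, with residue in the range of $T(0)$. Choose the constant term of $u^\circ$ to cancel it.

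So $\Xi$ is stable. Let $x^\circ$ be the solution without decaying modes of
$$\dot x^\circ=(A-HC)x^\circ+Bu^\circ+H(y_0+e^\circ).$$
The signal $y_0+e^\circ-Cx^\circ$ has no decaying modes, and its transform differs from $\Xi$ by a stable function. It is therefore zero. Consequently,
$$\dot x^\circ=Ax^\circ+Bu^\circ,\qquad Cx^\circ-y_0=e^\circ .$$

All modes of $(x^\circ,u^\circ)$ are modes of $x_0$, except possibly the mode $t$ when $0$ is a simple eigenvalue of $A_0$. In that case, replace the zero-frequency part of $(x^\circ,u^\circ)$ by the one given by a solution of (2). This deletes the terms with $\omega=0$ from $e^\circ$ and $\dot u^\circ$, and preserves (C.10).

By Assumption 5, $(x^\circ,u^\circ)=(Xx_0,Ux_0)$ for some $(X,U)\in\mathcal S$. By (C.10), for all $h>0$ and $Z\succ0$,
$$J_h(X,U,Z)\le E^2+4c_1h^2\operatorname{tr}(Z^{-1}\Sigma).\tag{C.11}$$

### Step 7: conclusion

Put $Z_1=E^{-2}\Sigma+\delta I$ and $c_5=c_4+1$. For small $\delta>0$, (C.8) and dominated convergence give
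$$\int_0^1\ln\det(I+GZ_1G^*)\,d\omega\le c_5 .$$
Write $M=M(1)$. Since $\ln\|GZ_1^{1/2}\|^2\le\ln\det(I+GZ_1G^*)$, definition (12) gives $\|G(\mathrm j\omega)Z_1^{1/2}\|^2\le M^2e^{c_5}$ for $\omega\ge1$. Set
$$Z=\frac{Z_1}{2p\,(1+M)^2e^{c_5}} .$$
For $\omega\ge1$ we have $\|GZ^{1/2}\|\le1$ and $\ln\det(I+GZG^*)\le\frac12$. If $h\le1/(2c_5)$, the integral in (9) is at most $c_5+1/(2h)\le1/h$. Thus $Z\in\mathcal Z(h)$.

Finally, $\operatorname{tr}(Z_1^{-1}\Sigma)\le pE^2$, so (C.11) gives
$$J_h(X,U,Z)\le E^2\big(1+8c_1p^2e^{c_5}h^2(1+M)^2\big).$$
Choose $c\le1/(2c_5)$ with $8c_1p^2e^{c_5}c^2\le1$, and take $h=c$. Then $\mathcal E(c)\le2(1+M)E$, which is the claim in the rescaled time. ∎
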